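# Template-Based Synthesis of Control Lyapunov Functions for Switched Systems Is ∃∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether a switched plant has a control Lyapunov function (CLF) of a prescribed form. The problem is a sentence over the reals with an existential block followed by a universal one, and we show that it is as hard as any such sentence. Existence of a quadratic CLF for a switched *linear* system is ∃∀ℝ-complete when the dimension and the number of modes are part of the input. The same holds for driftless bilinear systems. For polynomial plants, two modes suffice, for every fixed bound $d\ge2$ on the degree of the CLF.

The alternation remains when high precision is excluded: with an inverse-polynomial margin, the linear problem is $\Sigma_2^p$-complete. Unless the corresponding hierarchies collapse, no efficiently constructible system of matrix inequalities characterizes quadratic stabilizability, and no sound counterexample-guided procedure finds quadratic CLFs in polynomial time with polynomially many solver calls.

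## I. Introduction

This article asks how hard it is to find a control Lyapunov function for a switched plant. Ravanbakhsh and Sankaranarayanan [1] reduce the synthesis of switching controllers with a minimum dwell time to this task. They fix a template $V(c,x)$ with unknown coefficients $c$ and arrive at a constraint of the form

$$(\exists c)\ (\forall x\neq0)\quad V(c,x)>0\ \wedge\ \bigvee_q \dot V_q(c,x)<0. \tag{1}$$

They solve it by counterexample-guided inductive synthesis (CEGIS), combined with a linear matrix inequality (LMI) relaxation.

The case for this approach rests on the alternation in (1). However, the shape of a formula does not show that its quantifiers are needed. For one linear mode and a quadratic template, (1) is an LMI. For two linear modes, it is equivalent to a bilinear matrix inequality (BMI). One could hope for a similar reformulation in general, or for a choice of candidates that makes CEGIS converge quickly.

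We show that either would collapse a complexity hierarchy. Our contributions are the following.

1. Existence of a quadratic CLF is ∃∀ℝ-complete for linear plants with arbitrarily many modes, and for driftless bilinear systems.
2. It is $\Sigma_2^p$-complete to distinguish linear plants that have a quadratic CLF with an inverse-polynomial margin from those that have no quadratic CLF.
3. For every fixed $d\ge2$, existence of a polynomial CLF of degree at most $d$ is ∃∀ℝ-complete for polynomial plants with two modes.
4. For linear plants and quadratic templates, the LMI relaxation of [1] is ∃ℝ-complete. It removes exactly one quantifier block.

The dimension is always part of the input. These results concern CLFs of a given form, and not stabilizability by arbitrary controllers.

### A. Related Work

A Hurwitz convex combination of linear modes yields a quadratic CLF [2], and Feron [3] proved the converse for two modes. For more modes, the exact condition is the strict completeness criterion of Skafidas et al. [4], which retains the quantifier over states. Checking it for a given candidate is NP-hard; see the survey [5]. Hanna et al. [6] recently studied quadratic CLFs for bilinear systems through a semidefinite relaxation.

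The lower bounds we know for related search problems are at the first level of the polynomial hierarchy. They cover BMIs [7], stable convex combinations [8], quadratic Lyapunov functions for polynomial vector fields [9], and polyhedral Lyapunov functions [10]. Such bounds are compatible with a procedure that makes few calls to a constraint solver. For CEGIS, an exponential bound on the iterations appears in [11]. A polynomial bound is obtained in [12] with a demonstrator, which restricts the search to a convex set of candidates. Without a template, stabilizability problems can be undecidable [13].

Schaefer and Štefankovič [14] established the normal form from which our reductions start. Other complete problems at the second real level include the escape problem for linear dynamics [15] and the Hausdorff distance problem [16]. Both take semialgebraic sets as input, whereas our main problem takes only a list of matrices. Theorem 2 is in the spirit of Mnëv's universality theorem [17]. We also use three standard devices: the principal pivot transform [18], big-$M$ constraints from integer programming, and the lifting of points to a paraboloid.

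## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The sum of the absolute values of the entries of $A$ is $\|A\|_1$. For $P\succ0$, $\operatorname{cond}P$ is the ratio of its largest to its smallest eigenvalue.

The class ∃∀ℝ consists of the problems that reduce in polynomial time to the truth of a sentence $(\exists a\in\mathbb R^k)(\forall b\in\mathbb R^l)\,\varphi(a,b)$, where $\varphi$ is a Boolean combination of integer polynomial inequalities. The classes ∃ℝ, ∀ℝ and ∀∃ℝ are defined likewise. The Boolean counterpart of ∃∀ℝ is $\Sigma_2^p$.

### B. System Model

A *plant* is a finite family of polynomial vector fields $f_q$ on $\mathbb R^n$ with rational coefficients. The controller selects the mode $q$. A *linear plant* is a finite set $\mathcal A$ of matrices.

**Definition 1 (CLF).** A polynomial $V$ with $V(0)=0$ is a CLF if $V(x)>0$ and $\min_q\nabla V(x)\cdot f_q(x)<0$ whenever $0<|x|\le1$.

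**Definition 2 (Witness).** Let $P\succ0$. A *witness* against $P$ for $\mathcal A$ is a vector $x\ne0$ such that $y=Px$ satisfies $y^TAx\ge0$ for every $A\in\mathcal A$. The set of all $P\succ0$ without a witness is $\mathcal C(\mathcal A)$.

Thus $x^TPx$ is a CLF exactly when $P\in\mathcal C(\mathcal A)$. We specify linear plants by listing the constraints on their witnesses. A non-strict inequality that is bilinear in $(x,y)$ is one mode, and a bilinear equation is two opposite modes.

**Example 1.** The equation $y_1x_2=y_2x_1$ describes two opposite rotations of the plane. Its witnesses are the eigenvectors of $P$, so this plant has no quadratic CLF.

### C. Problem Statement

**Problem 1.** Given a linear plant $\mathcal A$, decide whether $\mathcal C(\mathcal A)\ne\emptyset$.

Implementations fix a margin in advance. Call $P$ an *$\varepsilon$-CLF* if $\varepsilon I\preceq P\preceq I$ and $\min_{A\in\mathcal A}x^TPAx\le-\varepsilon|x|^2$ for all $x$.

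**Problem 2.** Given integer matrices $\mathcal A$ and an integer $1/\varepsilon$, all in unary, distinguish the case where an $\varepsilon$-CLF exists from the case $\mathcal C(\mathcal A)=\emptyset$.

Our reductions start from the following object.

**Definition 3 (Instance).** An *instance* is a list of integer matrices $G_j$ of order $D=1+k+l$, with $k\ge1$, such that

$$\Gamma=\{(a,b)\in\mathbb R^k\times\mathbb R^l:\ \beta^TG_j\beta\ge0\text{ for all }j,\text{ where }\beta=(1,a,b)\}$$

lies in $[-1,1]^{k+l}$. Let $B$ be the projection of $\Gamma$ onto $a$, and let $\Omega=(-1,1)^k\setminus B$.

By [14], it is ∀∃ℝ-complete to decide

$$(\forall a\in[0,1]^k)(\exists b\in[0,1]^l)\ F(a,b)=0$$

for an integer polynomial $F$ of bounded degree. Rescale the intervals to $[-1,1]$ and add a $b$-variable for each product needed to form the monomials of $F$. This gives an instance. Since $B$ is closed, the sentence is false exactly when $\Omega\neq\emptyset$. Hence **deciding whether $\Omega\ne\emptyset$ is ∃∀ℝ-hard.**

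## III. Discovering Quadratic CLFs for Linear Plants

**Theorem 1.** *Problem 1 is ∃∀ℝ-complete.*

Membership is given by (1). Hardness follows from a stronger statement.

**Theorem 2.** *From an instance one can compute in polynomial time an integer linear plant $\mathcal A$ for which there are continuous maps*

$$\iota:\Omega\to\mathcal C(\mathcal A),\qquad \pi:\mathcal C(\mathcal A)\to\Omega,\qquad \pi\circ\iota=\mathrm{id}.$$

*In particular, $\mathcal C(\mathcal A)$ is empty exactly when $\Omega$ is. On rational matrices, $\pi$ is computable in polynomial time.*

We describe the construction here and defer the proofs to the Appendix.

The matrix $P$ should encode $a$, and a witness should encode $b$. The obstacle is that $\mathcal C(\mathcal A)$ is open, so no entry of $P$ can be forced to vanish. Through its off-diagonal blocks, $P$ can make the value of $a$ seen by a witness depend on that witness's $b$. This would reverse the quantifiers. We prevent it by encoding $b$ redundantly, so that some encoding always lies in the kernel of the unwanted coupling.

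### A. Reading a Parameter from the CLF

Split the coordinates into two sets $\mathsf I$ and $\mathsf J$. For $P\succ0$ put

$$T=P_{\mathsf{JJ}}^{-1},\qquad L=TP_{\mathsf{JI}},\qquad S=P_{\mathsf{II}}-P_{\mathsf{IJ}}TP_{\mathsf{JI}}.$$

Then $S,T\succ0$, and $y=Px$ is equivalent to

$$y_{\mathsf I}=Sx_{\mathsf I}+L^Ty_{\mathsf J},\qquad x_{\mathsf J}=-Lx_{\mathsf I}+Ty_{\mathsf J}. \tag{2}$$

So we may prescribe $x_{\mathsf I}$ and $y_{\mathsf J}$ freely, whatever $P$ is. Moreover,

$$x^Ty=x_{\mathsf I}^TSx_{\mathsf I}+y_{\mathsf J}^TTy_{\mathsf J}. \tag{3}$$

Given an instance, let the state consist of scalars $x_0,\dots,x_k$ and two blocks, each a $D\times(k+2)$ matrix with rows numbered from $0$. Its dimension is $n=k+1+2D(k+2)$. Let $\mathsf J$ be the second block and $\mathsf I$ the rest. Write $U$ for the first block **of $x$** and $W$ for the second block **of $y$**. Their rows of index $0$ are $U_0$ and $W_0$. Define

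$$a(P)=\Big(\frac{S_{10}}{S_{00}},\dots,\frac{S_{k0}}{S_{00}}\Big),\qquad P_a=\begin{pmatrix}1&a^T\\ a&I+aa^T\end{pmatrix}\oplus I.$$

Note that $a(P_a)=a$.

For an integer $K\ge1$, let $\mathcal A_0$ be the plant with the following constraints, for all columns $\mu,\nu$ and all $j$:

$$\begin{aligned}
&x_iy_0=0 &&(1\le i\le k), &&\text{(R1)}\\
&U_{i\mu}W_{0\nu}=U_{0\mu}W_{i\nu} &&(0\le i<D), &&\text{(R2)}\\
&U_{i\mu}y_0=U_{0\mu}y_i &&(1\le i\le k), &&\text{(R3)}\\
&\operatorname{tr}(U^TG_jW)\ge0, && &&\text{(R4)}\\
&3KD\,x_0y_0\ge x^Ty,\quad 3KD\,U_0\cdot W_0\ge x^Ty. && &&\text{(R5)}
\end{aligned}$$

For $1\le i\le k$ and $\sigma=\pm1$, let $\mathcal A_{i,\sigma}$ have the following constraints, for all coordinates $h$:

$$x_jy_h=0\ \ (j\in\mathsf I\setminus\{0\}),\qquad x_hy_j=0\ \ (j\in\mathsf J),\qquad x_0(\sigma y_i-y_0)\ge0.$$

**Lemma 1.**

- *(a) If $P\in\mathcal C(\mathcal A_0)$ and $\operatorname{cond}P\le K$, then $a(P)\notin B$.*
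- *(b) If $a\notin B$, then $P_a\in\mathcal C(\mathcal A_0)$.*
- *(c) A matrix $P\succ0$ lies in $\mathcal C(\mathcal A_{i,\sigma})$ exactly when $\sigma a_i(P)<1$.*

### B. Conjunction of Plants

The condition number in Lemma 1(a) matters. The last mode in (R5) is $-I$ plus a nilpotent matrix, so $\mathcal A_0$ always has a quadratic CLF. We must exclude ill-conditioned matrices and impose several plants on one $P$. Taking a union of modes does the opposite, since it enlarges the set of CLFs.

Let $\mathcal A_1,\dots,\mathcal A_r$ be integer plants on $\mathbb R^n$, with $n\ge2$, and let $\kappa\ge2$ be an integer. Put

$$\chi(P)=\max_{x\ne0}\max_{i,j}\frac{|y_ix_j|}{x^Ty},\qquad \mathcal K=\Big\{P\in\bigcap_{t\le r}\mathcal C(\mathcal A_t):\ \chi(P)<\kappa\Big\}.$$

Append the $2n^2$ one-mode plants $\pm y_ix_j\ge\kappa\,x^Ty$ to the list, which then has length $R$. With these included, $\mathcal K=\bigcap_{t\le R}\mathcal C(\mathcal A_t)$. Let $M$ be $\kappa$ times the largest $\|A\|_1$ among all their modes.

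The new plant $\mathcal A'$ has state $(x,u_1,w_1,\dots,u_R,w_R)$, where $u_t,w_t\in\mathbb R^{n+2}$. Denote the image of the state under a candidate $P'$ by $(y,\hat u_1,\hat w_1,\dots,\hat u_R,\hat w_R)$. Set $E=x\cdot y$, $E_t=u_t\cdot\hat u_t$ and $F_t=w_t\cdot\hat w_t$. The constraints of $\mathcal A'$ are

$$\begin{aligned}
&u_t\hat w_{t'}^T=0\quad(t\ne t'), &&\text{(C1)}\\
&E_t=F_t\quad(t\le R),\qquad \textstyle\sum_tE_t=E, &&\text{(C2)}\\
&y^TAx+M(E-E_t)\ge0\quad(t\le R,\ A\in\mathcal A_t). &&\text{(C3)}
\end{aligned}$$

Informally, a witness uses the added blocks to select one plant. Apply (2) to $P'$ with $\mathsf J$ the union of the $w$-blocks, and let $\Pi(P')=S_{xx}$ be the block of $S$ belonging to $x$.

**Lemma 2.** *If $P\in\mathcal K$, then $P\oplus I\in\mathcal C(\mathcal A')$. If $P'\in\mathcal C(\mathcal A')$, then $\Pi(P')\in\mathcal K$.*

Theorem 2 combines the two lemmas. It also shows that CLFs can be too large to write down.

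**Corollary 1.** *There are linear plants of size polynomial in $j$ that have quadratic CLFs, but for which every rational matrix in $\mathcal C(\mathcal A)$ needs $2^{\Omega(j)}$ bits.*

A margin removes this effect, but the alternation remains.

**Theorem 3.** *Problem 2 is $\Sigma_2^p$-complete as a promise problem.*

**Remark 1.** The switched experiments of [1] use quadratic bounds on $V$ and on its decrease. Under such bounds, larger templates do not change the answer for linear plants. Suppose $V$ is $C^2$, $V(0)=0$, and near the origin $V\ge c|x|^2$ and $\min_A\nabla V\cdot Ax\le-c|x|^2$, with $c>0$. Replace $x$ by $tx$, divide by $t^2$, and let $t\to0$. This gives $\nabla^2V(0)\in\mathcal C(\mathcal A)$. Conversely, every quadratic CLF obeys such bounds and is non-Zeno in the sense of [1], with $\phi_q=|x|^2$.

### C. Extension to Control-Affine Systems

For a control-affine system, the minimum in Definition 1 is taken over the inputs.

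**Corollary 2.** *Existence of a quadratic CLF for $\dot x=\sum_{q=1}^m u_qB_qx$, with rational $B_q$ and $u\in[-1,1]^m$, is ∃∀ℝ-complete.*

## IV. Discovering CLFs for Plants with Two Modes

For polynomial plants, a single disjunction is enough.

**Theorem 4.** *The following problems are ∃∀ℝ-complete.*

- *(a) Given two homogeneous modes of degree five, decide whether there is a quadratic CLF.*
- *(b) For any fixed $d\ge2$: given two modes of degree at most $4d+1$, decide whether there is a CLF of degree at most $d$.*

Two modes $f_\pm$ have the same CLFs as $\dot x=\frac12(f_++f_-)+\frac u2(f_+-f_-)$ with $|u|\le1$. So the theorem also covers control-affine systems with one bounded input.

With two modes, a state imposes only two linear inequalities on $\nabla V$, which cannot specify a vector $a\in\mathbb R^k$. We therefore pass to $p=(1,a,c)\in\mathbb R^{2k+1}$, where $c_i$ stands for $a_i^2$. A *test* is a pair $(\ell_+,\ell_-)$ of vectors of one of three kinds:

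$$\begin{aligned}
\ell_\pm\cdot p&=c_i-s_i^2\pm2(a_i-s_i), && s_i\in[-1,1], &&\text{(T1)}\\
\ell_\pm\cdot p&=\sigma a_i-1, && \sigma\in\{-1,1\}, &&\text{(T2)}\\
\ell_\pm\cdot p&=\eta-\textstyle\sum_i(c_i-2s_ia_i+s_i^2), && s\in B. &&\text{(T3)}
\end{aligned}$$

Here $\eta=2^{-2^N}$, where $N$ is a sufficiently large polynomial in the size of the instance. The *value* of a test at $p$ is $\min_\pm\ell_\pm\cdot p$.

**Lemma 3.** *If $\Omega\ne\emptyset$, then some $p=(1,a,c)$ gives every test a negative value. If $\Omega=\emptyset$, then every such $p$ gives some test a value of at least $\eta/(5k+1)$.*

The proof of Theorem 4 builds two vector fields that perform these tests on an algebraic set and contract the state elsewhere.

## V. Evaluation of Synthesis Methods

**Corollary 3.**

- *(a) Suppose that from each linear plant one can compute in polynomial time a system of polynomial inequalities, such as a BMI, that is feasible exactly when the plant has a quadratic CLF. Then ∃∀ℝ = ∃ℝ.*
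- *(b) If Problem 1 is decidable in polynomial time with an ∃ℝ oracle, then ∃∀ℝ = ∀∃ℝ.*
- *(c) If Problem 2 is solvable in polynomial time with an NP oracle, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

Part (c) applies to every CEGIS loop whose steps take polynomial time with an NP oracle, such as a linear arithmetic solver. Suppose the loop finds a CLF whenever an $\varepsilon$-CLF exists and never returns a false one. Barring the collapse, it cannot always stop within a number of rounds polynomial in the plant size and $1/\varepsilon$. This holds for every rule of choosing candidates and witnesses.

We next locate the cases in which one quantifier block does disappear. For a linear plant and a quadratic template, the relaxation of [1] replaces $xx^T$ by a matrix $Z$. With the margins left free, it asks for $P\succ0$ such that

$$(\forall Z\succeq0,\ Z\ne0)\ (\exists A\in\mathcal A)\quad\operatorname{tr}\big((PA+A^TP)Z\big)<0. \tag{4}$$

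**Proposition 1.**

- *(a) Condition (4) is feasible exactly when the convex hull of $\mathcal A$ contains a Hurwitz matrix. Deciding this is ∃ℝ-complete.*
- *(b) For a fixed number of modes, Problem 1 is in ∃ℝ.*
- *(c) For one homogeneous mode of fixed degree, existence of a quadratic CLF is in ∀ℝ.*

Unless ∃ℝ = ∀ℝ, Theorem 1 therefore needs an unbounded number of modes, and Theorem 4(a) needs its second mode.

## VI. Conclusion

Template-based CLF synthesis is complete for the second level of the real hierarchy, already for quadratic functions and linear modes. With an inverse-polynomial margin, that case is complete for the second level of the polynomial hierarchy. Unless these hierarchies collapse, a method that makes polynomially many solver calls must miss some plants that have a CLF in its template. We leave open the complexity for linear plants of homogeneous templates of degree at least four, and of piecewise quadratic templates.

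## Appendix: Proofs

### Proof of Lemma 1

(a) Scaling $P$ changes neither its witnesses nor $a(P)$, so assume $I\preceq P\preceq KI$. Then $T\preceq I$ and $S\preceq KI$. Also $S\succeq I$, because $S^{-1}=(P^{-1})_{\mathsf{II}}$.

Suppose $a=a(P)\in B$. Choose $b$ with $(a,b)\in\Gamma$ and put $\beta=(1,a,b)$, so that $|\beta|^2\le D$. For $u\in\mathbb R^{k+2}$, prescribe

$$(x_0,\dots,x_k)=(1,0,\dots,0),\qquad U=W=\beta u^T.$$

By (2), $(y_0,\dots,y_k)$ equals $S_{00}(1,a)$ plus a linear function of $u$. That function maps $\mathbb R^{k+2}$ to $\mathbb R^{k+1}$, so we can choose a unit vector $u$ in its kernel.

Now (R1)–(R3) hold, and (R4) reads $\beta^TG_j\beta\ge0$. By (3),

$$x^Ty\le K(1+D)+D\le3KD.$$

Since $x_0y_0=S_{00}\ge1$ and $U_0\cdot W_0=1$, (R5) holds too. Thus $x$ is a witness, a contradiction.

(b) Let $x$ be a witness against $P_a$. By (R5), $x_0y_0>0$ and $U_0\cdot W_0>0$. Choose $\mu$ with $U_{0\mu}W_{0\mu}>0$ and put $\beta_i=U_{i\mu}/U_{0\mu}$.

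By (R2), $W_{i\nu}=\beta_iW_{0\nu}$ for all $i,\nu$. Exchanging the two column indices in (R2) gives

$$U_{i\nu}W_{0\mu}=U_{0\nu}W_{i\mu}=U_{0\nu}\beta_iW_{0\mu},$$

so $U_{i\nu}=\beta_iU_{0\nu}$. Hence (R4) becomes $(\beta^TG_j\beta)(U_0\cdot W_0)\ge0$.

By (R1), $x_1=\dots=x_k=0$, so $y_i=a_iy_0$ for $1\le i\le k$. Then (R3) gives $\beta_i=a_i$ for these $i$. Therefore $\beta=(1,a,b)$ with $(a,b)\in\Gamma$, and $a\in B$.

(c) Since $x$ and $y$ are nonzero, the equations say that $x_{\mathsf I}=x_0e_0$ and $y_{\mathsf J}=0$. By (2), this defines a nonzero state exactly when $x_0\ne0$. The inequality then reads $x_0^2(\sigma S_{i0}-S_{00})\ge0$. ∎

### Proof of Lemma 2

Let $P\in\mathcal K$, and suppose there is a witness against $P\oplus I$. Then $E_t=|u_t|^2$ and $F_t=|w_t|^2$. By (C2), the quadratic form $P\oplus I$ takes the value $3E$ at this witness, so $E>0$. Hence $x\ne0$ and some $u_t\ne0$.

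By (C1), $w_{t'}=0$ for all $t'\ne t$. Then (C2) gives $E_t=E$, and (C3) makes $x$ a witness against $P$ for $\mathcal A_t$. This is a contradiction.

Conversely, let $P'\succ0$ and suppose $P=\Pi(P')\notin\mathcal K$. We construct a witness against $P'$.

*Step 1.* We claim that for some $t\le R$ there is a witness $x$ against $P$ for $\mathcal A_t$ with

$$\max_{i,j}|(Px)_ix_j|\le\kappa\,x^TPx. \tag{5}$$

If $\chi(P)<\kappa$, any witness has this property. Otherwise consider the continuous function $\max_{i,j}|(Px)_ix_j|/x^TPx$ on the connected set $\mathbb R^n\setminus\{0\}$. It is at most $1$ at an eigenvector of $P$ and at least $\kappa$ somewhere. So it equals $\kappa$ at some $x$. That $x$ satisfies (5) and is a witness for one of the appended plants.

*Step 2.* Let $S,L,T$ be the matrices in (2) for $P'$. Choose nonzero $u,v\in\mathbb R^{n+2}$ with

$$S_{x,u_t}u=0,\qquad L_{w_t,x}^Tv=0,\qquad v^TL_{w_t,u_t}u=0.$$

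These are $n$ linear conditions on $u$, followed by $n+1$ on $v$. Prescribe $x$ as in Step 1, $u_t=u$ and $\hat w_t=v$. Set $u_{t'}=\hat w_{t'}=0$ for $t'\ne t$. By (2) and the symmetry of $S$,

$$y=Px,\qquad E_t=u^TS_{u_t,u_t}u>0,\qquad F_t=v^TT_{w_t,w_t}v>0,$$

and $E_{t'}=F_{t'}=0$ for $t'\ne t$. Rescale $u$ and $v$ so that $E_t=F_t=E$.

Then (C1) and (C2) hold. Constraint (C3) holds for $t$ because $x$ is a witness for $\mathcal A_t$. It holds for $t'\neq t$ because (5) gives $|y^TAx|\le\kappa\|A\|_1E\le ME$. ∎

### Proof of Theorems 1 and 2

We first show that, for $n\ge2$,

$$\chi(P)\le\operatorname{cond}P\le(2n\chi(P))^2. \tag{6}$$

The first inequality follows from $|y_ix_j|\le\lambda_{\max}|x|^2$. For the second, take orthonormal eigenvectors for the extreme eigenvalues and put $x=v_{\min}/\sqrt{\lambda_{\min}}+v_{\max}/\sqrt{\lambda_{\max}}$. Then $x^Ty=2$ and

$$\sqrt{\operatorname{cond}P}\le|x||y|\le n\max_{i,j}|y_ix_j|\le2n\chi(P).$$

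Next, the leading block of $P_a$ is $X^TX$ with $X=\begin{pmatrix}1&a^T\\0&I\end{pmatrix}$. For $a\in[-1,1]^k$, both $X$ and $X^{-1}$ have operator norm at most $1+\sqrt k$. Hence

$$\tfrac1{4k}I\preceq P_a\preceq4kI,\qquad\chi(P_a)\le16k^2. \tag{7}$$

Set $\kappa=16k^2+1$ and $K=(2n\kappa)^2$. Let $\mathcal A$ be the plant that Lemma 2 produces from $\mathcal A_0$ and all the $\mathcal A_{i,\sigma}$. It is computable in polynomial time.

If $a\in\Omega$, then Lemma 1(b), (c) and (7) give $P_a\in\mathcal K$. So $\iota(a)=P_a\oplus I$ lies in $\mathcal C(\mathcal A)$.

If $P'\in\mathcal C(\mathcal A)$, then $P=\Pi(P')\in\mathcal K$, and $\operatorname{cond}P\le K$ by (6). Lemma 1(a), (c) show that $\pi(P')=a(P)$ lies in $\Omega$.

Both maps are continuous, and $\pi(\iota(a))=a$. Computing $\pi$ takes two Schur complements and $k$ divisions. This proves Theorem 2, and Theorem 1 follows. ∎

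### Proof of Corollary 1

Take $k=1$ and the constraints

$$a^2\le1,\qquad 2b_0=1,\qquad b_{i+1}=b_i^2\ \ (i<j),\qquad a(a-b_j)\ge0.$$

The set $\Omega$ is the interval $(0,2^{-2^j})$, in which every rational needs at least $2^j$ bits. The length of $\pi(P)$ is bounded by a fixed polynomial in the length of $P$, which gives the claim. ∎

### Proof of Theorem 3

*Membership.* Consider a grid of inverse-polynomial mesh. Ask whether there is a symmetric grid matrix $P$, with entries in $[-1,1]$, such that every grid vector with $\|x\|_\infty=1$ satisfies

$$x^TPx\ge\varepsilon/2,\qquad\min_Ax^TPAx\le-\varepsilon/2.$$

This is a $\Sigma_2^p$ predicate. Both expressions have polynomially bounded Lipschitz constants in $(P,x)$. So for a fine enough mesh, a rounded $\varepsilon$-CLF passes, and every matrix that passes lies in $\mathcal C(\mathcal A)$.

*Hardness.* Deciding $(\exists\alpha)(\forall\gamma)\,\neg\psi(\alpha,\gamma)$, for a 3-CNF formula $\psi$, is $\Sigma_2^p$-complete [19]. Use $\pm1$ as truth values. Form the instance with $b=(\alpha,\gamma)$ and constraints

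$$a_i^2\le1,\qquad\alpha_i^2=1,\qquad\gamma_j^2=1,\qquad a_i\alpha_i\ge0,$$

together with the requirement that the three literals of each clause sum to at least $-1$. The plant $\mathcal A$ of Theorem 2 then has polynomially bounded integer entries.

If the sentence is false, then $B=[-1,1]^k$, so $\mathcal C(\mathcal A)=\emptyset$.

Suppose instead that $\alpha^*$ makes it true. Put $a=\alpha^*/2$ and $P'=P_a\oplus I$. Assume that some unit state satisfies every constraint of $\mathcal A$ for $P'$ up to an error $\delta$. We derive a contradiction when $\delta$ is a sufficiently small inverse polynomial.

Write $\approx$ for equality up to $\delta$ times a polynomial in the size of $\psi$. Call a quantity *substantial* if it is at least an inverse polynomial. These polynomials do not depend on $\delta$. All coordinates of the state and of its image are polynomially bounded.

By (7) and (C2), $E$ is substantial. Hence so are $|x|$, $|y|$ and some $|u_t|$. By (C1), $w_{t'}\approx0$ for $t'\ne t$, and then $E_t\approx E$ by (C2). By (C3), $x$ satisfies the constraints of the $t$-th plant for $P_a$ up to a polynomial multiple of $\delta$. There are three cases.

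1. *An appended plant.* By (7), its inequality is violated by at least $E$, a contradiction.

2. *A plant $\mathcal A_{i,\sigma}$.* Since $y_{\mathsf J}=x_{\mathsf J}$, its equations give $x\approx x_0e_0$, so $|x_0|$ is substantial. Then $x_0(\sigma y_i-y_0)\approx x_0^2(\sigma a_i-1)\le-x_0^2/2$, a contradiction.

3. *The plant $\mathcal A_0$.* By (R5), $x_0y_0$, $U_0\cdot W_0$ and some $U_{0\mu}W_{0\mu}$ are substantial. The proof of Lemma 1(b) divides only by $y_0$, $U_{0\mu}$, $W_{0\mu}$ and $U_0\cdot W_0$, all substantial in absolute value. It therefore gives a polynomially bounded $\beta$ with $\beta_0=1$ and
$$W_{i\nu}\approx\beta_iW_{0\nu},\qquad U_{i\nu}\approx\beta_iU_{0\nu},\qquad\beta_i\approx a_i\ \ (1\le i\le k).$$
For small $\delta$, we get $|\beta_i-a_i|\le0.1$, and by (R4) the vector $\beta$ satisfies each constraint of the instance up to $0.1$. Its $\alpha$- and $\gamma$-entries thus have absolute value at least $0.9$. Since $|\beta_i|\ge0.4$ and $\beta_i\alpha_i\ge-0.1$, the signs of its $\alpha$-entries are $\alpha^*$. Three negative literals would sum to at most $-2.7$, so the signs satisfy every clause. This contradicts the choice of $\alpha^*$.

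Hence $P'$ has decrease margin $\delta$ on the unit sphere. By (7), $P'/(4k)$ is an $\varepsilon$-CLF for $\varepsilon=\delta/(16k^2)$. ∎

### Proof of Corollary 2

A matrix $P'\succ0$ gives a CLF exactly when the forms $\xi^TP'B_q\xi$ have no common zero $\xi\ne0$. This shows membership.

Given $\mathcal A=\{A_1,\dots,A_m\}$, use the state $\xi=(x,s_1,\dots,s_m)$ with $s_q\in\mathbb R^{n+m}$. Let $B_q$ act as $A_q$ on $x$, as $-I$ on $s_q$, and as zero on the other blocks.

If $P\in\mathcal C(\mathcal A)$, a common zero for $P\oplus I$ satisfies $x^TPA_qx=|s_q|^2$ for all $q$. This forces $x=0$ and then $\xi=0$.

Conversely, suppose the leading block $P$ of $P'$ has a witness $x$. Choose nonzero $s_1,\dots,s_m$ in turn, with $P'_{x,s_q}s_q=0$ and $s_r^TP'_{s_r,s_q}s_q=0$ for $r<q$. Each choice is subject to fewer than $n+m$ linear conditions. Then

$$\xi^TP'B_q\xi=x^TPA_qx-s_q^TP'_{s_q,s_q}s_q.$$

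Since $x^TPA_qx\ge0$, rescaling each $s_q$, possibly by zero, makes all these forms vanish. ∎

### Proof of Lemma 3

Let $\Omega\ne\emptyset$. We first find $a\in\Omega$ with $|a-s|^2>\eta$ for all $s\in B$. This is trivial if $B$ is empty. Otherwise $r=\max_{a\in[-1,1]^k}\operatorname{dist}(a,B)^2$ is positive. It is the endpoint of a set of reals defined by a quadratic formula of polynomial size with two quantifier blocks.

Quantifier elimination [20] describes such a set by univariate integer polynomials whose degrees and coefficient lengths are at most $2^{\mathrm{poly}}$. So $r$ is a nonzero root of one of them, and Cauchy's bound gives $r>\eta$ for a suitable polynomial $N$. By continuity, $a$ can be taken in the open cube.

Put $c_i=a_i^2-\eta'$, with $\eta'>0$ small. Since $a_i^2-s_i^2\le2|a_i-s_i|$, the value of (T1) is at most $-\eta'$. The value of (T2) is negative. The value of (T3) is $\eta+k\eta'-|a-s|^2$, which is negative on the compact set $B$ for small $\eta'$.

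Now let $\Omega=\emptyset$, so that $B=[-1,1]^k$. Suppose all tests have value less than $\gamma=\eta/(5k+1)$ at $p$. Let $s$ be the point of the cube nearest to $a$. By (T2), $|a_i-s_i|<\gamma$. By (T1), $c_i-s_i^2<3\gamma$. Hence

$$c_i-2s_ia_i+s_i^2=(c_i-s_i^2)-2s_i(a_i-s_i)<5\gamma.$$

So the value of (T3) exceeds $\eta-5k\gamma=\gamma$, a contradiction. ∎

### Proof of Theorem 4

Membership follows from (1), restricted to the unit ball.

*Encoding the tests.* Use variables $(s,b)\in[-1,1]^{k+l}$ and $3k+1$ selectors in $\{0,1\}$ with sum one. There is one selector for each $i$ in (T1), one for each $(i,\sigma)$ in (T2), and one for (T3). Multiply the inequalities defining $\Gamma$ by the last selector. Obtain $\eta$ by repeated squaring, and define $\ell_\pm$ as the selector-weighted sum of the expressions in (T1)–(T3).

Product variables and squared slack variables turn these conditions into quadratic equations. All variables are bounded by a number of polynomial length. One more slack variable lets us add the equation $|\theta|^2=\rho^2$, where $\theta$ is the vector of all variables and $\rho$ is a positive integer.

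We thus compute quadratic forms $H_j$ and coordinate projections $\Lambda_\pm$ such that the tests are exactly the pairs $(\Lambda_+\theta,\Lambda_-\theta)$ with $\theta$ in the compact set

$$\Theta=\{\theta:\ H_j(1,\theta)=0\text{ for all }j\}.$$

One of the forms is $H(\beta_0,\theta)=|\theta|^2-\rho^2\beta_0^2$. Hence every nonzero common zero of the $H_j$ is a multiple of some $(1,\theta)$ with $\theta\in\Theta$.

*The plants.* The state is $x=(z,v)$, where $z=(z_0,z')\in\mathbb R^{2k+1}$. The two modes are

$$\dot z=|v|^2g_\pm(x)-h(x)z,\qquad\dot v=-h(x)v. \tag{8}$$

For (a), $v$ is a matrix with $2k+2$ columns and one row for each entry of $(1,\theta)$. Let $v_0$ be its first row and $v'$ the remaining rows. Identifying $H_j$ with its matrix, put

$$g_\pm=z_0\Lambda_\pm v'v_0^T,$$

$$h=|z'|^4+(z_0^2-|v_0|^2)^2+\sum(2\times2\text{ minors of }v)^2+\sum_j\big(\operatorname{tr}v^TH_jv\big)^2.$$

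The modes are homogeneous of degree five. The nonzero zeros of $h$ are the points $z=z_0e_0$, $v=\binom1\theta u^T$, with $\theta\in\Theta$ and $|u|^2=z_0^2>0$. At these points $g_\pm=z_0^3\ell_\pm$.

For (b), $v$ is a vector of the same length as $\theta$. Put

$$g_\pm=z_0^{3d-1}\Lambda_\pm v,\qquad h=|z'|^{4d}+\sum_jH_j(z_0^d,v)^2.$$

The modes have degree at most $4d+1$. The nonzero zeros of $h$ are the points $z=z_0e_0$, $v=z_0^d\theta$, with $\theta\in\Theta$ and $z_0\ne0$. At these points $g_\pm=z_0^{4d-1}\ell_\pm$.

*If $\Omega\ne\emptyset$, both plants have a quadratic CLF.* Take $p$ from Lemma 3 and a matrix $Q\succ0$ with first column $p$. Put $\Phi=\min_\pm g_\pm\cdot Qz$. At each nonzero zero of $h$, $\Phi$ is a positive multiple of the value of a test, so $\Phi<0$ there.

By compactness, $\delta\Phi-h<0$ on the unit sphere for small $\delta>0$. In (a), $\Phi$ and $h$ are both homogeneous of degree four. In (b), both have degree $4d$ under the dilations $(z,v)\mapsto(tz,t^dv)$, $t>0$. In either case $\delta\Phi-h<0$ for all $x\ne0$.

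For $V=\delta z^TQz+|v|^2$, equation (8) gives

$$\tfrac12\min_\pm\dot V_\pm=|v|^2(\delta\Phi-h)-\delta\,h\,z^TQz.$$

This is negative if $v\ne0$. If $v=0$ and $z\ne0$, then $h>0$ and it is again negative.

*If $\Omega=\emptyset$, plant (a) has no quadratic CLF.* Given $P\succ0$, put $p=P_{zz}e_0/P_{00}$. Lemma 3 gives $\theta\in\Theta$ whose test has positive value at $p$. Choose a unit vector $u\in\mathbb R^{2k+2}$ such that $v=\binom1\theta u^T$ satisfies the $2k+1$ linear equations $P_{zv}v=0$. At $x=(e_0,v)$ we have $h=0$ and

$$\dot V_\pm=2|v|^2P_{00}\,\ell_\pm\cdot p>0.$$

*If $\Omega=\emptyset$, plant (b) has no CLF of degree at most $d$.* Suppose $V$ is one. The polynomial $V(te_0,0)$ has degree at most $d$, vanishes at $0$, and is positive for small $t>0$. So its derivative $\omega(t)$ satisfies $\omega(t)\ge c\,t^{d-1}$ for small $t>0$, with $c>0$.

Put $p(t)=\nabla_zV(te_0,0)/\omega(t)$, whose first entry is $1$. Uniformly in $\theta\in\Theta$,

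$$\nabla_zV(te_0,t^d\theta)=\omega(t)\big(p(t)+O(t)\big).$$

At the point $(te_0,t^d\theta)$ we have $h=0$ and $\dot V_\pm=|v|^2t^{4d-1}\ell_\pm\cdot\nabla_zV$. One of these two numbers is negative. So every test has value at most $Ct$ at $p(t)$, for a constant $C$. For small $t$ this contradicts Lemma 3. ∎

### Proof of Corollary 3

In (a), an ∃∀ℝ-complete problem would lie in ∃ℝ.

In (b), the complement of Problem 1 would also be decidable in polynomial time with an ∃ℝ oracle. Every such problem lies in ∃∀ℝ: guess the oracle's answers, check the positive ones existentially, and check the negative ones universally. So ∀∃ℝ ⊆ ∃∀ℝ, and taking complements gives equality.

In (c), Theorem 3 gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. ∎

### Proof of Proposition 1

(a) Normalize $\operatorname{tr}Z=1$. By the minimax theorem, (4) holds exactly when some convex combination $\bar A$ of the modes satisfies $P\bar A+\bar A^TP\prec0$. This gives the equivalence and membership in ∃ℝ.

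Realizability of a simple planar order type is ∃ℝ-complete [17]. Its orientation conditions form a system of strict homogeneous quadratic inequalities $a^TG_ja>0$ in the point coordinates $a\in\mathbb R^k$. Let $A(a)$ be block diagonal with blocks

$$\begin{pmatrix}-I&a\\-(G_ja)^T&0\end{pmatrix}.$$

The $j$-th block has characteristic polynomial $(s+1)^{k-1}(s^2+s+a^TG_ja)$. So $A(a)$ is Hurwitz exactly when $a$ solves the system. The map $A(\cdot)$ is affine and solutions can be scaled. Hence the convex hull of the matrices $A(\pm e_i)$ contains a Hurwitz matrix exactly when the system is solvable.

(b) A matrix $P\succ0$ has a witness exactly when the $m$ equations $x^TPA_qx=s_q^2$ have a nonzero solution $(x,s)$. For a fixed number of homogeneous quadratic equations, this is decidable with polynomially many arithmetic operations and comparisons [21]. A problem with real certificates that can be checked in this way lies in ∃ℝ [22].

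(c) A symmetric $P$ gives a CLF exactly when it has positive inner product with every element of the compact set

$$\{xx^T:\ |x|=1\}\ \cup\ \{-xf(x)^T-f(x)x^T:\ |x|=1\}.$$

By separation, no such $P$ exists exactly when $0$ lies in the convex hull of this set. By Carathéodory's theorem, $n(n+1)/2+1$ points suffice to express $0$. Nonexistence is therefore an existential sentence of polynomial size. ∎
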